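# On selection of subgame perfect Nash equilibria in stochastic Stackelberg differential games with irregular prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the follower in a Stackelberg differential game has several optimal reactions, the Hamiltonians can be discontinuous and the game can have a continuum of Markov Subgame Perfect Nash Equilibria (SPNEs). We determine which one is selected by perturbing the payoffs. We consider finite-horizon games with constant nondegenerate noise, a drift affine in the actions, compact action sets and bounded time-independent data. Each running cost also contains a term linear in the actions, whose coefficients follow a deterministic price path. Neither the costs nor the feasible sets need be convex. We assume that the price path satisfies an irregularity condition, which holds for almost every continuous path in the sense of prevalence. We prove that the game then has a strong SPNE, in which ties are broken in favor of the leader, and that its payoffs and outcome are unique. Moreover, for every vanishing perturbation whose follower's term is strictly convex in his action, the outcomes of all Markov SPNEs of the perturbed games converge to that outcome. The same limit is obtained by backward induction in discrete time, if the period vanishes fast enough. An example shows that the selection result fails for an open set of constant prices.

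**Keywords:** Subgame perfect Nash equilibrium; Stackelberg differential game; equilibrium selection; Tikhonov regularization; discontinuous Hamiltonian; prevalence.

## 1 Introduction

In a Stackelberg differential game with feedback information, a leader and a follower control a common state, and at each instant the follower acts after seeing the leader's current action. The usual solution is the subgame perfect Nash equilibrium in Markov strategies (henceforth SPNE), also called feedback Stackelberg equilibrium ([1, 2]). It is described by two coupled Hamilton-Jacobi equations, whose Hamiltonians are equilibrium payoffs of a two-stage game. If the follower has several optimal reactions, that game may have many equilibria. Whichever is chosen, the Hamiltonians may jump as the gradients of the value functions vary. So existence, uniqueness and selection are all in question. Two lines of research bear on this problem.

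**Selection by perturbation in two-stage games.** SPNEs have been constructed via Tikhonov regularization ([20]), proximal methods ([7]) and entropic penalties ([18]). Caruso, Ceparano and Morgan [6] give a general method, covering the addition of any vanishing strictly convex term to the payoff of a convex follower. They assume that the perturbed outcomes converge, and they describe the follower's limit strategy off the equilibrium path. They propose, as future research, selection results for differential games with hierarchical play. The recent regularization methods in [10, 21] also concern static games. For mixed extensions of generic finite games, von Stengel and Zamir [22] show that every SPNE gives the leader her optimistic payoff.

**Feedback equilibria in stochastic differential games.** Verification theorems for feedback Stackelberg equilibria ([1, 3]) presuppose a solution of the Hamilton-Jacobi system. For Nash games with bang-bang controls, systems with discontinuous Hamiltonians are solved in [15, 19]. These are existence results, and the actions at the discontinuities are found together with the solution. We know of no general uniqueness or selection theorem for feedback Stackelberg equilibria with set-valued best replies.

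In this paper we solve the selection problem proposed in [6] for a class of stochastic differential games. The games have constant nondegenerate noise, a drift affine in the actions, compact action sets and bounded time-independent data. In addition, the players pay for the actions at prices $p(t)$ that are deterministic and known in advance. We assume that $p$ is *irregular* (Definition 2.1). This condition does not involve the other data of the game, and any continuous path satisfies it almost surely after an arbitrarily small, suitably chosen Gaussian perturbation. For such games we prove the following.

- A pure SPNE with ties broken in favor of the leader exists, and its payoffs and outcome are unique (Theorem 2.1).
- Every payoff perturbation of the type considered in [6] selects that outcome. Convergence of the whole sequence is proved, not assumed (Theorem 2.1).
- Backward induction in perturbed discrete-time games with sufficiently short periods has the same limit (Theorem 3.1).

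Irregular prices do not by themselves remove the multiplicity of SPNEs (Example 4.1). Nor can they be replaced by generic constant prices (Example 4.2). The reason is that the players respond to the sum of $p$ and the shadow prices of their actions. Shadow prices are endogenous, and they can hold this sum on an exceptional set for a positive length of time. We show that they cannot move fast enough to do so when $p$ is irregular.

The analytic tool is averaging along irregular paths, due to Catellier and Gubinelli [8], following Davie [11]; its formulation in terms of prevalence is due to Galeati and Gubinelli [13]. Young integration against the heat semigroup appears in [14], and is combined with averaging in [9]. Here we apply these ideas to a system that is only measurable in the *gradient* of the unknown. Payoff shocks are also known to restore uniqueness in other dynamic games ([5, 12]), where, unlike here, the players cannot foresee them.

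Section 2 contains the framework, the preliminary results (Sections 2.1–2.3) and the main theorem (Section 2.4). Section 3 treats discrete-time games. Section 4 discusses the results and gives the two examples.

## 2 Selection of SPNEs

At each time $t\in[0,T]$, given the state $x\in\mathbb R^d$, the leader chooses $u\in A\subseteq\mathbb R^{m_L}$. The follower observes $u$ and chooses $y\in\mathcal K(x,u)\subseteq U^F\subseteq\mathbb R^{m_F}$. Write $a=(u,y)\in\mathbb R^m$, with $m=m_L+m_F$. The state follows
$$dX_t=b(X_t,a_t)\,dt+\sigma\,dW_t,\qquad b(x,a)=b_0(x)+B(x)a,$$
where $W$ is a $d$-dimensional Brownian motion. For $q=(q^L,q^F)\in\mathbb R^{2m}$ and $i\in\{L,F\}$, let
$$J^i(x,q;a):=\ell^i(x,a)+\langle q^i,a\rangle,\qquad \mathcal B(x,q,u):=\operatorname*{arg\,min}_{y\in\mathcal K(x,u)}J^F(x,q;u,y).$$
Given a continuous price path $p\colon[0,T]\to\mathbb R^{2m}$, we denote by $\Gamma$ the game in which player $i$ minimizes
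$$V^i(t,x)=\mathbb E\Big[\int_t^TJ^i(X_s,p(s);a_s)\,ds+g^i(X_T)\ \Big|\ X_t=x\Big].$$
Let $\alpha_n\ge0$ and $\beta_n>0$ converge to $0$. The perturbed game $\Gamma_n$ is obtained by replacing $\ell^L$ and $\ell^F$ with
$$\ell^L+\alpha_nC^L\qquad\text{and}\qquad\ell^F+\beta_nC^F.$$

The following assumptions $(\boldsymbol{\mathcal H})$ are in force throughout:

$(\mathcal H_1)$ $A$ is nonempty and compact, $U^F$ is compact and convex, and $\mathcal K$ is continuous with nonempty compact values;

$(\mathcal H_2)$ $\sigma$ is a constant invertible matrix, and $b_0$, $B$ are bounded and continuous;

$(\mathcal H_3)$ $\ell^L,\ell^F$ are bounded and continuous on $\mathbb R^d\times A\times U^F$, and $g^L,g^F$ are bounded and of class $C^2$ with bounded first and second derivatives;

$(\mathcal H_4)$ $C^L,C^F$ are bounded and continuous on $\mathbb R^d\times A\times U^F$, and $C^F(x,u,\cdot)$ is strictly convex for any $(x,u)$.

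Symbols without a player superscript denote pairs, as in $J=(J^L,J^F)$. The letter $c$ denotes a constant that may change from line to line.

Let $P_tf(x)=\mathbb Ef(x+\sigma W_t)$. For a bounded Borel function $G\colon[0,T]\times\mathbb R^d\to\mathbb R^2$, define
$$V_G(t):=P_{T-t}g+\int_t^TP_{s-t}G(s)\,ds,\qquad Z_G:=\nabla_xV_G,\qquad q_G^i:=p^i+B^\top Z_G^i. \tag{1}$$
We write $Z_Gb_0$ for the pair $(\langle Z_G^L,b_0\rangle,\langle Z_G^F,b_0\rangle)$.

A strategy profile consists of Borel maps $\bar u(t,x)\in A$ and $\bar\varphi(t,x,u)\in\mathcal K(x,u)$. Its *outcome* is $\bar a(t,x)=(\bar u(t,x),\bar\varphi(t,x,\bar u(t,x)))$. By Girsanov's theorem, the state equation has a unique weak solution, and the law of $X_s$ after the initial time is equivalent to Lebesgue measure. The payoffs of the profile are $V_G$, where $G$ is the unique bounded solution of the linear equation
$$G=Z_Gb_0+J(x,q_G;\bar a). \tag{2}$$
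This is the backward Kolmogorov equation in integral form. Its unique solvability follows from (6) below, and the Itô-Krylov formula [17, Ch. 2] identifies $V_G$ with the payoffs. We call $\bar q:=q_G$ the *effective price* of the profile.

The profile is an SPNE if:

(SG1) $\bar\varphi(t,x,u)\in\mathcal B(x,\bar q(t,x),u)$ for any $(t,x,u)$;

(SG2) against $\bar\varphi$, no strategy gives the leader a lower cost than $\bar u$ from any initial point $(t,x)$.

Condition (SG1) says that, after any action of the leader, the follower minimizes his running cost plus the rate of change of his continuation cost. An SPNE is *strong* if $\bar\varphi(t,x,u)$ always minimizes $J^L(x,\bar q(t,x);u,\cdot)$ over $\mathcal B(x,\bar q(t,x),u)$.

**Lemma 2.1.** *Under (SG1) the follower has no profitable deviation. Condition (SG2) holds if and only if, for almost every $(t,x)$,*
$$\bar u(t,x)\in\operatorname*{arg\,min}_{u\in A}J^L\big(x,\bar q(t,x);u,\bar\varphi(t,x,u)\big). \tag{3}$$

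*Proof.* Let $V$ be the payoffs of the profile, and let another profile have outcome $a'$, state $X'$ and payoffs $V'$. The Itô-Krylov formula applied to $V(s,X'_s)$ gives
$$V'(t,x)-V(t,x)=\mathbb E\int_t^T\big[J(\cdot,\bar q;a')-J(\cdot,\bar q;\bar a)\big](s,X'_s)\,ds.$$
This proves the first assertion and the sufficiency of (3).

Conversely, suppose that (3) fails on a non-null set. The Jankov-von Neumann selection theorem ([4, Proposition 7.49]) gives a Borel choice of a strictly better action on a Borel set of positive measure. Keep $\bar u$ elsewhere. Then the formula gives $V'^L(0,x)<V^L(0,x)$. □

### 2.1 Preliminaries on irregular paths

Let $[\cdot]_\gamma$ denote the Hölder seminorm of exponent $\gamma$. For $\xi\in\mathbb R^{2m}$, set $\Phi_\xi(t):=\int_0^te^{\mathrm i\langle\xi,p(s)\rangle}ds$.

**Definition 2.1.** The path $p$ is *irregular* if, for some $\gamma\in\,]3/4,1[$,
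$$\int_{\mathbb R^{2m}}(1+|\xi|)^4\,[\Phi_\xi]_\gamma^2\,d\xi<+\infty.$$

This is an integrated form of the $\rho$-irregularity of [8]. The next two lemmas adapt arguments of [8, 13], and we include their proofs.

**Lemma 2.2.** *Let $p_0$ be continuous, $\varepsilon>0$ and $0<H<1/(4m+8)$, and let $w$ be a Brownian motion in $\mathbb R^{2m}$. Then*
$$p(t)=p_0(t)+\varepsilon\int_0^t(t-s)^{H-1/2}\,dw_s$$
*is almost surely irregular. Hence the irregular paths are prevalent ([16]) in $C([0,T];\mathbb R^{2m})$.*

*Proof.* Let $(\mathcal F_s)$ be the filtration of $w$, and put $\eta=(1+|\xi|)^{-1/H}$. For $r>s$ we have
$$\big|\mathbb E[e^{\mathrm i\langle\xi,p(r)\rangle}\mid\mathcal F_s]\big|=\exp\big(-c|\xi|^2(r-s)^{2H}\big),$$
and the integral of this quantity over $r\in[s,T]$ is at most $c\eta$.

If $t-s\ge\eta$, divide $[s,t]$ into at most $2(t-s)/\eta$ intervals of length at most $\eta$. The conditional expectations of $\Phi_\xi(t)-\Phi_\xi(s)$ at the division points form a martingale whose initial value and increments are bounded by $c\eta$. Burkholder's inequality gives, for each $k\ge2$,
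$$\|\Phi_\xi(t)-\Phi_\xi(s)\|_{L^k}\le c_k\sqrt{\eta(t-s)}.$$
The left-hand side is always at most $t-s$, so this also holds if $t-s<\eta$.

Choose $\lambda<1/2$ with $\lambda/H>2m+4$. Interpolating the two bounds gives $c_k\eta^{\lambda/2}(t-s)^{1-\lambda/2}$. For $3/4<\gamma<1-\lambda/2$, Kolmogorov's criterion with $k$ large then yields $\mathbb E[\Phi_\xi]_\gamma^2\le c(1+|\xi|)^{-\lambda/H}$. So the integral in Definition 2.1 has finite expectation.

Finally, the irregular paths form a Borel set, and we have shown that all its translates have full measure under one Gaussian law. This is prevalence. □

Given an irregular path, put $\kappa:=\gamma-1/2$. Then $\kappa<1/2$ and $\kappa+\gamma>1$. For a function $\psi$ on $[s,t]$, let
$$\|\psi\|_{s,t}:=\sup|\psi|+(t-s)^\kappa[\psi]_\kappa,$$
with both terms computed on $[s,t]$. This norm is submultiplicative. We denote the Lebesgue measure of a set $E$ by $|E|$.

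**Lemma 2.3.** *Let $p$ be irregular and let $\Theta$ be a bounded subset of $C^{1/2}([0,T];\mathbb R^{2m})$. There is a constant $c$ such that, for $\theta,\theta',\theta_n\in\Theta$:*

*(i) $|\{t: p(t)+\theta(t)\in E\}|\le c|E|^{1/2}$ for any Borel set $E$;*

*(ii) for any Borel $f\in L^2(\mathbb R^{2m})$ and $s<t$,*
$$\Big|\int_s^t\big[f(p+\theta)-f(p+\theta')\big]\,dr\Big|\le c\,\|f\|_{L^2}(t-s)^\gamma\,\|\theta-\theta'\|_{s,t};$$

*(iii) if Borel functions $e_n$ tend to $0$ in measure on bounded sets, then $e_n(p+\theta_n)\to0$ in measure; if $\theta_n\to\theta$ uniformly and $f$ is Borel, then $f(p+\theta_n)\to f(p+\theta)$ in measure.*

*Proof.* Since $\kappa+\gamma>1$, Young's inequality [23] gives
$$\Big|\int_s^t\psi\,d\Phi_\xi\Big|\le c\,[\Phi_\xi]_\gamma(t-s)^\gamma\|\psi\|_{s,t}.$$
We have $\|e^{\mathrm i\langle\xi,\theta\rangle}\|_{s,t}\le c(1+|\xi|)$. Factoring out $e^{\mathrm i\langle\xi,\theta'\rangle}$, we also get
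$$\|e^{\mathrm i\langle\xi,\theta\rangle}-e^{\mathrm i\langle\xi,\theta'\rangle}\|_{s,t}\le c(1+|\xi|)^2\|\theta-\theta'\|_{s,t}.$$
For $f\in C_c^\infty$, Fourier inversion, the Cauchy-Schwarz inequality and Definition 2.1 now give (ii), and also
$$\Big|\int_0^Tf(p+\theta)\,dr\Big|\le c\|f\|_{L^2}.$$
So the image of Lebesgue measure under $p+\theta$ has a density of $L^2$ norm at most $c$. This proves (i), and extends (ii) to Borel $f\in L^2$ by approximation.

All the paths $p+\theta$ stay in one ball, so the first part of (iii) follows from (i). For the second part, Lusin's theorem gives a continuous function equal to $f$ on that ball outside a set of arbitrarily small measure. Apply (i) to this set. □

### 2.2 Hamilton-Jacobi systems with measurable Hamiltonians

Let $S(t):=\nabla P_t$. By scaling of the Gaussian kernel, the operator norms on bounded functions satisfy
$$\|S^{(k)}(t)\|\le ct^{-1/2-k}\quad(k=0,1,2),\qquad \|\nabla^2P_t\|+\|\partial_tP_t\|\le ct^{-1}. \tag{4}$$

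**Lemma 2.4.** *Let $\mu\in\,]1/2,1]$, and let $G$ be bounded and Borel. Suppose that*
$$\Big|\int_s^tG(r,x)\,dr\Big|\le\Lambda(t-s)^\mu\quad\text{for any $x$ and any } t_*\le s<t\le T.$$
*Then $Y(t):=\int_t^TS(r-t)G(r)\,dr$ satisfies $\|Y(t)-Y(s)\|_\infty\le c\Lambda(t-s)^{\mu-1/2}$ for the same $s,t$. The constant does not depend on $G$ or $t_*$.*

*Proof.* Put $h=t-s$, $I_{s,r}=\int_s^rG$ and $R(v)=S(v+h)-S(v)$. Then
$$Y(s)-Y(t)=\int_s^tS(r-s)G(r)\,dr+\int_t^TR(r-t)G(r)\,dr.$$
Integrating by parts, the first term equals $S(h)I_{s,t}-\int_0^hS'(v)I_{s,s+v}\,dv$. By (4), its norm is at most $c\Lambda h^{\mu-1/2}$.

For $t<T$, the second term equals $R(T-t)I_{t,T}-\int_0^{T-t}R'(v)I_{t,t+v}\,dv$. It obeys the same bound, because
$$\|R(v)\|+v\|R'(v)\|\le cv^{-1/2}\min\{1,h/v\}$$
and $\int_0^\infty v^{\mu-3/2}\min\{1,h/v\}\,dv=ch^{\mu-1/2}$. □

Lemma 2.4 with $\mu=1$, together with (4) and $(\mathcal H_3)$, shows that
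$$\|V_G\|_{C^{1/2}}+\|Z_G\|_{C^{1/2}}\le c\,(1+\|G\|_\infty), \tag{5}$$
where the Hölder norms are taken on $[0,T]\times\mathbb R^d$. Moreover, in the norm $|G|_\lambda:=\sup e^{-\lambda(T-t)}|G(t,x)|$, estimate (4) gives
$$|Z_G-Z_{G'}|_\lambda\le c\lambda^{-1/2}|G-G'|_\lambda. \tag{6}$$
Taking $\lambda$ large has two consequences. First, an equation $G=f(t,x,Z_G)$ has a unique bounded solution if $f$ is Borel, uniformly Lipschitz in its last variable, and $f(\cdot,\cdot,0)$ is bounded. Second, the bounded functions satisfying $|G|\le c_0(1+|Z_G|)$, for a given $c_0$, are uniformly bounded.

The next result shows that an irregular path makes any continuity of the Hamiltonian unnecessary.

**Proposition 2.1.** *Let $p$ be irregular, and let $F\colon\mathbb R^d\times\mathbb R^{2m}\to\mathbb R^2$ be Borel with $|F(x,q)|\le c(1+|q|)$. Put $\Psi[G]:=Z_Gb_0+F(x,q_G)$. Then:*

*(i) the equation $G=\Psi[G]$ has a bounded Borel solution $\bar G$, and any bounded almost-everywhere solution equals $\bar G$ almost everywhere;*

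*(ii) let $(G_n)_n$ be uniformly bounded Borel functions such that*
$$|G_n-\Psi[G_n]|\le e_n(x,q_{G_n})\quad\text{almost everywhere},$$
*where, for each $x$, the functions $e_n(x,\cdot)$ are Borel and tend to $0$ in measure on bounded sets. Then $V_{G_n}\to V_{\bar G}$ and $Z_{G_n}\to Z_{\bar G}$ locally uniformly.*

*Proof.* *Step 1: uniqueness.* Let $G,G'$ be two solutions. A change on a null set does not affect (1), so we may assume that both equations hold everywhere. Put $D=Z_G-Z_{G'}$. Suppose that $D=0$ on $[t_0,T]\times\mathbb R^d$, which is true for $t_0=T$. For $\eta>0$, let $t_*=\max\{0,t_0-\eta\}$, and let $\Delta$ be the supremum over $x$ of the $\kappa$-Hölder seminorm of $D(\cdot,x)$ on $[t_*,T]$. It is finite by (5).

For $t_*\le s<t\le t_0$ we have $\|D(\cdot,x)\|_{s,t}\le2\eta^\kappa\Delta$. Fix $x$, and apply Lemma 2.3(ii) with $\theta=q_G(\cdot,x)-p$ and $\theta'=q_{G'}(\cdot,x)-p$. Take for $f$ the function $F(x,\cdot)$, set to zero outside a ball containing the ranges of $q_G$ and $q_{G'}$. The $L^2$ norm of $f$ and the $C^{1/2}$ norms of $\theta,\theta'$ are bounded uniformly in $x$. Adding the term $Db_0$, we obtain
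$$\Big|\int_s^t(G-G')(r,x)\,dr\Big|\le c\,\eta^\kappa\Delta\,(t-s)^\gamma.$$
Since $G=G'$ on $[t_0,T]$, this holds for all $t_*\le s<t\le T$. Lemma 2.4 with $\mu=\gamma$ gives
$$\Delta\le c\,\eta^\kappa\Delta,$$
with $c$ independent of $t_0$ and $\eta$. For $\eta$ small, $\Delta=0$. After finitely many repetitions, $D=0$ everywhere, and so $G=G'$.

*Step 2: compactness.* Let $(G_n)_n$ be as in (ii). By (5), every subsequence has a further subsequence along which $Z_{G_n}$ converges locally uniformly to some $Z$. Put $q^i=p^i+B^\top Z^i$ and $G=Zb_0+F(x,q)$.

By Lemma 2.3(iii), $G_n(\cdot,x)\to G(\cdot,x)$ in measure for almost every $x$. Hence $G_n\to G$ boundedly and in $L^1_{\rm loc}$. The kernels of $P_t$ and $S(t)$ are integrable over $[0,T]\times\mathbb R^d$, so $V_{G_n}\to V_G$ and $Z_{G_n}\to Z_G$ pointwise. By (5), the convergence is locally uniform. Thus $Z=Z_G$ and $G=\Psi[G]$.

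*Step 3: existence.* Mollify and cut off $F$ in the variable $q$. This gives bounded Borel functions $F_n$, each Lipschitz in $q$ uniformly in $x$, such that $|F_n|\le c(1+|q|)$ and $F_n(x,\cdot)\to F(x,\cdot)$ in $L^1_{\rm loc}$ for any $x$. By (6), the equations $G_n=Z_{G_n}b_0+F_n(x,q_{G_n})$ have uniformly bounded solutions. Step 2 with $e_n=|F_n-F|$ gives a solution of $G=\Psi[G]$. This proves (i), and (ii) follows from Steps 1 and 2. □

### 2.3 The stage games

For fixed $(x,q)$, the leader's optimistic value is
$$v(x,q):=\min\{J^L(x,q;u,y)\mid u\in A,\ y\in\mathcal B(x,q,u)\}.$$
We call the minimizers *strong outcomes*. The graph of $\mathcal B$ is closed by Berge's theorem. Hence, by [4, Proposition 7.33], $v$ is lower semicontinuous and there is a Borel selection $a^*(x,q)$ of strong outcomes. Likewise, there is a Borel selection $\varphi^*(x,q,u)$ of minimizers of $J^L(x,q;u,\cdot)$ over $\mathcal B(x,q,u)$.

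In view of Section 3, we allow errors $\epsilon_n,\delta_n\ge0$ with $\epsilon_n/\beta_n\to0$ and $\delta_n\to0$. Let $\mathcal B_n(x,q,u)$ be the set of points that minimize $J^F+\beta_nC^F$ over $\mathcal K(x,u)$ with error at most $\epsilon_n$. Define
$$w_n(x,q):=\inf_{u\in A}\ \max_{y\in\mathcal B_n(x,q,u)}J^L(x,q;u,y),$$
$$\mathcal E_n(x,q):=\{(u,y)\mid y\in\mathcal B_n(x,q,u),\ J^L(x,q;u,y)\le w_n(x,q)+\delta_n\}.$$
The map $\mathcal B_n$ has a closed graph and $w_n$ is upper semicontinuous. So $\mathcal E_n$ has a closed graph and nonempty compact values, and
$$d_n(x,q):=\max_{a\in\mathcal E_n(x,q)}|a-a^*(x,q)|$$
is a Borel function.

**Proposition 2.2.** *For any $x$ there is a Borel null set $\mathcal N_x\subseteq\mathbb R^{2m}$, independent of $C^F$, $\beta_n$, $\epsilon_n$ and $\delta_n$, such that for $q\notin\mathcal N_x$ the strong outcome is unique and*
$$\limsup_nw_n(x,q)\le v(x,q),\qquad \lim_nd_n(x,q)=0.$$

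*Proof.* We omit $x$. The follower's replies depend on $q$ only through the vector $r\in\mathbb R^{m_F}$ that multiplies $y$ in $J^F$. Let $\mathcal G_r\subseteq A\times U^F$ be the graph of his unperturbed best reply correspondence.

*Step 1: the null set.* Take a countable base $(O_k)_k$ of $A\times U^F$, and put $E_k=\{r\mid\mathcal G_r\cap O_k\ne\emptyset\}$. Discard every $q$ for which, for some $k$, the vector $r$ belongs to $\overline{E_k}$ but is not a Lebesgue density point of $\overline{E_k}$. These $q$ form a null set. For the others,
$$r\in E_k\ \Longrightarrow\ \operatorname{dist}(r+z,E_k)=o(|z|)\quad\text{as }z\to0. \tag{7}$$
The Borel function $v$ is concave in $q^L$, and each strong outcome is a supergradient. Discard also the null set where $v$ is not differentiable in $q^L$. At the remaining points the strong outcome is unique. Fix such a point $q$, with strong outcome $(\bar u,\bar y)$.

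*Step 2: an exchange inequality.* Let $(u,y)\in\mathcal G_{r+\beta_n\zeta}$ and $z\in\mathcal B_n(q,u)$. Adding the optimality inequalities of $y$ and $z$ cancels $\ell^F$ and leaves
$$C^F(u,z)-\langle\zeta,z\rangle\le C^F(u,y)-\langle\zeta,y\rangle+\epsilon_n/\beta_n. \tag{8}$$

*Step 3: the leader can approach $(\bar u,\bar y)$.* Fix $\rho>0$, and put $C=C^F(\bar u,\cdot)$. By strict convexity and compactness, there is $\eta>0$ such that
$$C(z)+C(\bar y)-2C\big(\tfrac{z+\bar y}2\big)\ge4\eta\quad\text{for any $z\in U^F$ with }|z-\bar y|\ge\rho.$$
Since $C$ is the supremum of its affine minorants, there is $\bar\zeta$ such that $\bar y$ minimizes $C-\langle\bar\zeta,\cdot\rangle$ on $U^F$ with error at most $\eta$. Using this at the midpoint gives, for those $z$,
$$C(z)-\langle\bar\zeta,z\rangle\ge C(\bar y)-\langle\bar\zeta,\bar y\rangle+2\eta.$$
By uniform continuity, there is a basic neighborhood $O_k$ of $(\bar u,\bar y)$, of diameter less than $\rho$, such that
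$$C^F(u,z)-\langle\zeta,z\rangle\ge C^F(u,y)-\langle\zeta,y\rangle+\eta \tag{9}$$
whenever $(u,y)\in O_k$, $|z-\bar y|\ge\rho$ and $\zeta$ is close enough to $\bar\zeta$.

We have $r\in E_k$. By (7), there are $\zeta_n\to\bar\zeta$ and $(u_n,y_n)\in O_k\cap\mathcal G_{r+\beta_n\zeta_n}$. For $n$ large, (8) and (9) force every $z\in\mathcal B_n(q,u_n)$ to satisfy $|z-\bar y|<\rho$. Since $\rho$ is arbitrary, $\limsup_nw_n\le v$.

*Step 4: conclusion.* Any cluster point of a sequence $a_n\in\mathcal E_n(q)$ belongs to $\mathcal G_r$, by continuity of $\mathcal K$ and $J^F$. By Step 3, it costs the leader at most $v$. Hence it equals $(\bar u,\bar y)$, and $d_n(q)\to0$. □

### 2.4 Main result

**Theorem 2.1.** *Assume that $(\boldsymbol{\mathcal H})$ holds and that $p$ is irregular. Then:*

*(i) $\Gamma$ has a strong SPNE $(\bar u,\bar\varphi)$, and all its strong SPNEs have the same payoffs $\bar V$ and, almost everywhere, the same outcome $\bar a$;*

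*(ii) each $\Gamma_n$ has an SPNE;*

*(iii) if $(\bar u_n,\bar\varphi_n)$ is any SPNE of $\Gamma_n$, with payoffs $V_n$ and outcome $a_n$, then*
$$V_n\to\bar V\ \text{ and }\ \nabla V_n\to\nabla\bar V\ \text{ locally uniformly},\qquad a_n\to\bar a\ \text{ in }L^1_{\rm loc},$$
*and $\bar\varphi_n(\cdot,\cdot,u)\to\bar\varphi(\cdot,\cdot,u)$ almost everywhere, for each $u\in A$.*

*In particular, the selected outcome does not depend on $C^L$, $C^F$, $(\alpha_n)_n$ or $(\beta_n)_n$.*

*Proof.* Apply Proposition 2.1 to $F(x,q):=J(x,q;a^*(x,q))$. Let $\bar G$ be the solution, and put
$$\bar V=V_{\bar G},\qquad\bar q=q_{\bar G},\qquad\bar a=(\bar u,\bar y):=a^*(x,\bar q).$$

*Step 1: existence.* Adjusting the follower's strategy on the equilibrium path as in [6], define
$$\bar\varphi(t,x,u):=\begin{cases}\bar y(t,x),&\text{if }u=\bar u(t,x),\\ \varphi^*(x,\bar q(t,x),u),&\text{otherwise.}\end{cases}$$
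The function $\bar G$ solves (2) for this profile. So its payoffs are $\bar V$ and its effective price is $\bar q$. Conditions (SG1) and (3) hold by construction, and ties are broken in favor of the leader. By Lemma 2.1, the profile is a strong SPNE. The same argument applies to $\Gamma_n$ and proves (ii).

*Step 2: uniqueness.* Consider any strong SPNE of $\Gamma$, with outcome $a$, and let $G$ solve (2) for it. By Lemma 2.1, $a(t,x)$ is a strong outcome at $(x,q_G(t,x))$ for almost every $(t,x)$. By (5) and Lemma 2.3(i), for each $x$ we have $q_G(t,x)\notin\mathcal N_x$ for almost every $t$. Hence $a=a^*(x,q_G)$ and $G=\Psi[G]$ almost everywhere. Proposition 2.1(i) now gives $V_G=\bar V$, and so $a=\bar a$ almost everywhere.

*Step 3: a convergence criterion.* Suppose that $G_n$ and $a_n$ are Borel, that $(G_n)_n$ is uniformly bounded, and that, with $q_n=q_{G_n}$,
$$a_n\in\mathcal E_n(x,q_n)\ \text{ almost everywhere},\qquad\|G_n-Z_{G_n}b_0-J(x,q_n;a_n)\|_\infty\to0. \tag{10}$$
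The functions $q_n$ take values in one ball. For fixed $x$, let $\omega_x$ be a nondecreasing modulus of continuity of $J(x,q;\cdot)$, valid for all $q$ in that ball. Then, almost everywhere,
$$|G_n-\Psi[G_n]|\le\omega_x\big(d_n(x,q_n)\big)+o(1).$$
By Propositions 2.2 and 2.1(ii), $V_{G_n}\to\bar V$ and $Z_{G_n}\to\nabla\bar V$ locally uniformly. Thus $q_n\to\bar q$ locally uniformly. Furthermore,
$$|a_n-\bar a|\le d_n(x,q_n)+|a^*(x,q_n)-a^*(x,\bar q)|$$
almost everywhere. For each $x$, both terms on the right tend to $0$ in measure on $[0,T]$, by Lemma 2.3(iii). The actions are bounded, so $a_n\to\bar a$ in $L^1_{\rm loc}$.

*Step 4: proof of (iii).* Let $G_n$ solve (2) for the given SPNE of $\Gamma_n$. These functions are uniformly bounded by (6). Take $\epsilon_n=0$ and $\delta_n=2\alpha_n\|C^L\|_\infty$. Conditions (SG1) and (3) in $\Gamma_n$ give the first part of (10). The second part holds because $C^L$ and $C^F$ are bounded. So Step 3 applies.

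Finally, fix $u$ and $x$. The follower's optimal value is concave in $q$, hence differentiable almost everywhere. At any point of differentiability, $\mathcal B(x,q,u)$ is a singleton. By Lemma 2.3(i), $\mathcal B(x,\bar q(t,x),u)=\{\bar\varphi(t,x,u)\}$ for almost every $t$. Since $q_n\to\bar q$, every cluster point of $(\bar\varphi_n(t,x,u))_n$ belongs to this set. □

The next result is a continuous-time counterpart of the generic uniqueness in [22].

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, suppose that $\ell^L(x,u,\cdot)$ is concave for any $(x,u)$. Then every SPNE of $\Gamma$ has payoffs $\bar V$ and, almost everywhere, outcome $\bar a$.*

*Proof.* Fix $x$, $q\notin\mathcal N_x$ and $\eta>0$. Apply Proposition 2.2 with $C^F=-J^L(x,q;\cdot)+\eta|y|^2$ and $\epsilon_n=0$. Inequality (8) with $\zeta=0$ gives
$$\inf_{u\in A}\ \max_{y\in\mathcal B(x,q,u)}J^L(x,q;u,y)\le w_n(x,q)+\eta\max_{y\in U^F}|y|^2.$$
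Letting $n\to+\infty$ and then $\eta\to0$, the left-hand side is at most $v(x,q)$. By (SG1), (3) and Lemma 2.3(i), the outcome of any SPNE is therefore a strong outcome almost everywhere. Step 2 above then applies. □

## 3 A class of discrete-time perturbed games

The selected outcome can also be constructed from games with finitely many moves. Let $h=T/N$ and $t_j=jh$. In the game $\Gamma_n^h$, the leader and then the follower move at each date $t_j<T$. They pay $h$ times the running costs of $\Gamma_n$ at that date, and the state moves from $x$ to
$$x+hb(x,a)+\sigma(W_{t_{j+1}}-W_{t_j}).$$

A Borel Markov profile, with payoffs $V_j$ from date $t_j$ and $V_N=g$, is an SPNE if for each $j<N$ and each $x$ it is subgame perfect in the two-stage game with payoffs
$$h\big[J(x,p(t_j);a)+(\alpha_nC^L,\beta_nC^F)(x,a)\big]+U_j\big(x+hb(x,a)\big),\qquad U_j:=P_hV_{j+1}. \tag{11}$$
We extend payoffs and outcomes as constants on each interval $[t_j,t_{j+1}[$. Let $\omega$ be the modulus of continuity of $p$.

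**Theorem 3.1.** *Assume that $(\boldsymbol{\mathcal H})$ holds, that $p$ is irregular, and that the periods $h_n$ satisfy*
$$\frac{\sqrt{h_n}+\omega(h_n)}{\beta_n}\to0.$$
*Then each $\Gamma_n^{h_n}$ has a Markov SPNE. For any choice of such SPNEs, the payoffs converge locally uniformly to $\bar V$ and the outcomes converge in $L^1_{\rm loc}$ to $\bar a$.*

*Proof.* *Step 1: existence.* If $V_{j+1}$ is bounded and Borel, then $U_j$ is smooth. So the payoffs (11) are continuous in $(x,a)$, and Borel selections as in Section 2.3 give a strong SPNE of that two-stage game. Its payoffs $V_j$ are bounded and Borel, so backward induction can continue.

*Step 2: estimates.* Fix any Markov SPNE and write $h=h_n$. Put $G^{(j)}=(V_j-U_j)/h$, and let $G_n(t)=G^{(j)}$ on $[t_j,t_{j+1}[$. By induction,
$$U_j=P_{T-t_j}g+h\sum_{k=1}^{N-1-j}P_{kh}G^{(j+k)}. \tag{12}$$
By (11), $\|G^{(j)}\|_\infty\le c(1+\|\nabla U_j\|_\infty)$. Since $h\sum_{k\ge1}(kh)^{-1/2}e^{-\lambda kh}\le c\lambda^{-1/2}$, the weighted norm used in (6) shows that the functions $G_n$ are uniformly bounded. Then (4) and (12) give
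$$\|\nabla^2U_j\|_\infty\le c(1+\log N).$$
Comparing (12) with (1), we also find
$$\|Z_{G_n}(t_j)-\nabla U_j\|_\infty\le c\sqrt h+c\sum_{k\ge1}h^2(kh)^{-3/2}\le c\sqrt h,$$
and likewise $\|V_{G_n}(t_j)-V_j\|_\infty\le ch(1+\log N)\le c\sqrt h$. By (5), the bounds $c\sqrt h$ remain valid when $t_j$ is replaced by any $t\in[t_j,t_{j+1}[$.

*Step 3: convergence.* Subtract $U_j(x)$ from (11) and divide by $h$. This does not change the equilibria. By Taylor's formula and Step 2, for $t\in[t_j,t_{j+1}[$ the resulting payoffs differ from
$$J\big(x,q_{G_n}(t,x);a\big)+(\alpha_nC^L,\beta_nC^F)(x,a)+Z_{G_n}(t,x)b_0(x)$$
by at most $\eta_n:=c(\sqrt h+\omega(h))$, uniformly in $(t,x,a)$. The last term of this expression does not depend on $a$. Hence the outcomes satisfy (10) with $\epsilon_n=2\eta_n$ and $\delta_n=2\eta_n+2\alpha_n\|C^L\|_\infty$. Since $\epsilon_n/\beta_n\to0$, Step 3 of the proof of Theorem 2.1 gives the result. □

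**Remark 3.1.** No convexity is required of $\mathcal K(x,u)$. So a bounded continuous drift $b(x,u,y)$ that is not affine can be treated by taking $(y,b(x,u,y))$ as the follower's action. The prices and the strictly convex perturbation must then act on this enlarged action.

## 4 Concluding discussion and illustrative examples

The perturbations in [6] have different behavioral interpretations: penalties on size, entropy, altruism and antagonism. By Theorem 2.1, under irregular prices all those that satisfy $(\mathcal H_4)$ lead to the same play. The first example shows that a real selection takes place. In both examples $d=m_L=m_F=1$, $T=\sigma=1$, $b(x,u,y)=y$, $g=0$ and $\mathcal K\equiv U^F=[-1,1]$. We write $p^L=(p_1,p_2)$ and $p^F=(p_3,p_4)$.

**Example 4.1.** Let $A=[-1,1]$, $\ell^L=(y-\frac12)^2$ and $\ell^F=-uy$, and let $p$ be irregular with $\|p\|_\infty\le1/32$. For any Borel function $k\colon[0,1]\to[\frac14,\frac34]$, consider
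$$\bar u=p_4(t),\qquad\bar\varphi(t,x,u)=\begin{cases}\operatorname{sign}(u-p_4(t)),&\text{if }u\ne p_4(t),\\ k(t),&\text{if }u=p_4(t).\end{cases}$$
The payoffs do not depend on $x$, so $\bar q=p$ and (SG1) holds. The leader's running cost is at most $1/8$, while any other action costs her at least $3/16$. So all these profiles are SPNEs, and they give her a continuum of payoffs. Every perturbation satisfying $(\mathcal H_4)$ selects $k(t)=(1-p_2(t))/2$. In particular, Tikhonov regularization does not select the minimum norm reply $y=0$ on the equilibrium path.

The second example shows that generic constant prices, which suffice for the stage games by Proposition 2.2, do not suffice for the differential game.

**Example 4.2.** Let $A=[-2,2]$ and
$$\ell^L=\tfrac12u^2-uy,\qquad\ell^F=f(x)-u,\qquad f(x)=\tfrac12\sin^2(\pi x).$$
Take constant prices with $|p_1|<1$ and $|p_3|<p_4=:r<1/6$.

The follower's replies do not depend on $u$. Given $y$, the leader's best action is $u=y-p_1$, and her resulting stage cost is strictly concave in $y$. Hence every strong outcome has $y\in\{-1,1\}$.

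Now take $C^L=0$, $C^F=y^2/2$ and $0<\beta\le r$. Put $z=r+\partial_xV^F$. In any SPNE of the perturbed game, $y=-s(z)$ and $u=y-p_1$ almost everywhere, where $s(z)$ is the projection of $z/\beta$ on $[-1,1]$. So $\phi(\tau,x):=V^F(1-\tau,x)-(1-p_3)p_1\tau$ solves
$$\phi_\tau=\tfrac12z_x+s(z)+\mu(z)+f,\qquad z=r+\phi_x,\qquad\phi(0,\cdot)=0, \tag{13}$$
where
$$\mu(z)=\min_{|y|\le1}\big(zy+\tfrac\beta2y^2\big)-p_3s(z)\in[-|z|-r,\ r].$$
The nonlinearity is Lipschitz. So (13) has a unique solution, which is $1$-periodic in $x$ and classical for $\tau>0$, and the comparison principle holds. This solution defines an SPNE of the perturbed game.

The function $(1-2r)\tau$ is a subsolution. Comparing $\phi$ first with it, and then with its own time translates, gives $\phi_\tau\ge1-2r$. At a minimum point of $z(\tau,\cdot)$, equation (13) then gives $s(z)\ge\frac12-3r>0$. Therefore
$$z>0,\qquad\int_0^1z\,dx=r,\qquad\int_0^1|\mu(z)|\,dx\le2r.$$

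Let $\chi$ be a smooth periodic probability density. Testing (13) against $\chi$ gives
$$\int_0^1\chi\,\phi(1,\cdot)\,dx\le1+\int_0^1\chi f\,dx+c_\chi r.$$
The oscillation of $\phi(1,\cdot)$ is at most $2r$. Using also $\phi_\tau\ge1-2r$, we get
$$\iint_{[0,1]^2}|\phi_\tau-1|\le\int_0^1\chi f\,dx+c'_\chi r.$$
Since $\chi$ can be concentrated near the zeros of $f$, the left-hand side tends to $0$ as $r\to0$, uniformly in $\beta$ and in the other prices.

Finally, write (13) as $s(z)+f-1=(\phi_\tau-1)-\mu(z)-\frac12z_x$, and multiply by $s(z)+f-1\in[-1,1]$. By periodicity, $\int_0^1(s(z)-1)z_x\,dx=0$ and $|\int_0^1fz_x\,dx|\le\|f'\|_\infty r$. Hence
$$\iint_{[0,1]^2}\big(y-(f-1)\big)^2\le\iint_{[0,1]^2}|\phi_\tau-1|+cr.$$
The function $f-1$ is at positive $L^2$ distance from the functions with values in $\{-1,1\}$. So there is $r_0>0$ with the following property. On the open set of constant prices $\{|p_1|<1,\ |p_3|<p_4<r_0\}$, no sequence of perturbed outcomes with $\beta_n\to0$ converges to the outcome of a strong SPNE.

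Our results concern the game with the given irregular prices, and we make no claim about the limit as the irregular component vanishes. Deterministic dynamics, unbounded data and history-dependent equilibria are not covered. We do not know the least irregularity under which Theorem 2.1 holds.
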